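# The Quantum Noisy Shuffling-Sampling Channel: Quantum Capacity for Degradable Noise and Entanglement-Assisted Capacity for All Memoryless Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data is kept on $M$ unordered classical molecules of length $L=\beta\log M$, the missing order costs $\log M$ bits per molecule, the length of an index. We study this cost when the molecules are quantum registers. Each molecule is lost with probability $q$, the survivors are shuffled, and their letters pass through a finite-dimensional memoryless quantum channel. For every degradable noise channel and all $\beta$ and $q$, we give a single-letter formula for the quantum capacity. In this formula the shuffle is free as long as $\log M$ does not exceed the information that a molecule leaks to its environment, and only half of any excess is charged. The formula also holds for non-degradable noise under an explicit upper bound on $\beta$. For a Pauli channel with error entropy $H$, such as the depolarizing channel, that bound is $\beta\le 1/H$. For every noise channel and all $\beta$ and $q$, we determine the entanglement-assisted capacity. Without noise, the classical capacity is $(1-q)(1-1/(2\beta))^+$ bits per qubit, so indexing is strictly suboptimal whenever this is positive.

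## 1 Introduction

A DNA archive is a pool of short molecules that have no addresses. Shomorony and Heckel [1] modeled it by the noisy shuffling-sampling channel, in which $M$ strings of length $L=\beta\log M$ are sampled, corrupted, and returned in random order. Suppose that each string is lost with probability $q$, and is otherwise read once through a binary symmetric channel (BSC) with crossover probability $p$. For a low-noise range of $(p,\beta)$, they showed that the capacity is

$$(1-q)\,\bigl(1-H(p)-1/\beta\bigr). \tag{1}$$

Two conclusions can be read from (1). The loss of order costs as much as writing an index on every molecule, and this cost adds to the cost of the noise.

We ask whether these conclusions hold for unordered storage in general, or only for classical molecules. To that end we let each molecule be a register of $L$ quantum letters. This model describes quantum memories that lose their addresses and quantum packets that arrive out of order. It contains the channel behind (1) as a special case. The sampling rule, under which a molecule is read once or not at all, is the one that carries over, because quantum states cannot be copied.

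Both conclusions fail for quantum molecules. Without noise, the cost of the shuffle is halved. With noise, it can vanish.

### 1.1 Contributions

Let $\mathcal N$ be the channel acting on each letter. For an input state $\rho$, let $I_c(\rho)$ be its coherent information and $I(\rho)$ its mutual information. Let $I_{\rm env}(\rho)=I(\rho)-2I_c(\rho)$ be the mutual information leaked to the environment. Rates are per stored letter, and $x^+=\max\{x,0\}$.

**Capacity with noise-free molecules.** For noise-free qubits, the classical and quantum capacities are

$$C=(1-q)\Bigl(1-\frac1{2\beta}\Bigr)^+,\qquad Q=(1-2q)^+\Bigl(1-\frac1{2\beta}\Bigr)^+ .$$

For $1/2<\beta<1$ a molecule is too short to hold an index, yet $C>0$.

**Capacity with noisy molecules.** Our main result is that, for every degradable $\mathcal N$ and all $\beta$ and $q$,

$$Q=(1-2q)^+\max_\rho\Bigl[I_c(\rho)-\tfrac12\bigl(1/\beta-I_{\rm env}(\rho)\bigr)^+\Bigr]^+ . \tag{2}$$

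The quantum counterpart of the BSC is the bit-flip channel. For it, (2) becomes

$$Q=(1-2q)^+\Bigl[1-H(p)-\tfrac12\bigl(1/\beta-H(p)\bigr)^+\Bigr]^+, \tag{3}$$

which should be compared with (1). For example, if $p=0.05$, $q=0$ and $\beta\ge3.5$, the shuffled pool has the same quantum capacity as an ordered one.

The rate (2) is achievable for every $\mathcal N$. It is also optimal, without degradability, when $1/\beta\ge I_{\rm env}(\rho)$ at a maximizer $\rho$ of $I$. Finally, for every $\mathcal N$, $\beta$ and $q$, the entanglement-assisted classical capacity is $(1-q)(\max_\rho I(\rho)-1/\beta)^+$.

The codes that achieve (2) have no indices. They are random subspaces of a symmetric subspace, so the shuffle leaves them unchanged. The converses allow arbitrary entanglement between molecules. They rest on an entropy inequality for permutation-invariant states (Lemma 3).

### 1.2 Related literature

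The classical results of [1] were extended to repeated draws and to general discrete memoryless channels, with matching bounds in restricted parameter ranges [2, 3]. Liu and Raviv [4] recently determined the capacity of the BSC shuffling channel without loss for all $p$ and $\beta$.

The closest quantum work is by Diebra et al. [5]. They count the messages that can be sent with zero error through a noise-free, loss-free permutation channel, and show that quantum encodings beat classical ones. The noise-free, loss-free case of our results is a count of this kind. Von Korff and Kempe [6] earlier found a quantum advantage in identifying a permutation. Permutation-invariant codes have been studied for error correction [7], for a linear number of deletions [8], and as inputs that increase coherent information [9]. These works do not determine the capacity of a noisy shuffled pool.

Without shuffling or loss, $\max I$ is the entanglement-assisted capacity [10], and $\max I_c$ is the quantum capacity of a degradable channel [11]. The quantity $I_{\rm env}$ appears in quantum identification [12] and as the surplus of "zero-bits" in [13]. Singh [14] showed that $\max I$ bounds the identification capacity, which parallels our threshold for positive rates.

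Our converse borrows several ideas. The comparison of receiver and environment under side information follows [15]. The use of three typical projectors follows [16], and measuring a few letters to make the others homogeneous follows [17]. The averaged Choi operator in Lemma 3 is familiar from port-based teleportation [18] and convex splitting [19].

## 2 Problem setting and channel model

All systems are finite-dimensional, and logarithms are to base 2. The letter channel $\mathcal N$ has an isometric extension $V:A\to B\otimes E$ and a complementary channel $\mathcal N^c$. We take $B$ and $E$ to be the supports of $\mathcal N(\mathbb 1)$ and $\mathcal N^c(\mathbb 1)$. For a state $\rho$ on $A$, write $S_A,S_B,S_E$ for the entropies of $\rho,\mathcal N(\rho),\mathcal N^c(\rho)$. Then

$$I_c(\rho)=S_B-S_E,\qquad I(\rho)=S_A+S_B-S_E,\qquad I^\star=\max_\rho I(\rho).$$

The channel is *degradable* if $\mathcal N^c=\mathcal D\circ\mathcal N$ for some channel $\mathcal D$.

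Fix $\beta>0$ and $q\in[0,1)$, and let $L=\lceil\beta\log M\rceil$. A *molecule* is a system $X=A^{\otimes L}$. The isometry $V^{\otimes L}$ maps it to an output $Y=B^{\otimes L}$ and an environment $Z=E^{\otimes L}$. We write $X_i^j=X_i\cdots X_j$ and $X^j=X_1^j$. The channel acts on $X^M$ as follows.

1. The $M$ molecules are permuted uniformly at random.
2. The first $N$ are kept, where $N\sim\mathrm{Binomial}(M,1-q)$ is independent of everything else.
3. Each kept molecule passes through $\mathcal N^{\otimes L}$, and the decoder receives $N$ and $Y^N$.

The encoder and decoder may act jointly on all molecules. A code of size $K$ has rate $(\log K)/(ML)$. The *classical capacity* $C$ is the supremum of the rates at which one of $K$ messages can be stored with average error tending to zero as $M\to\infty$. The *entanglement-assisted capacity* $C_{\rm ea}$ is defined in the same way, with any entangled state shared in advance by encoder and decoder. The *quantum capacity* $Q$ is the supremum of the rates at which half of a maximally entangled state of Schmidt rank $K$ can be stored with fidelity tending to one.

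We use strong subadditivity, weak monotonicity, data processing and the gentle measurement lemma freely [20]. Adding a system of dimension $d$ to any argument of a conditional mutual information changes it by at most $2\log d$. We also need three known results.

**(F1)** [21] If two states on $YU$ are within trace distance $\epsilon$, their values of $S(Y|U)$ differ by at most $2\epsilon\log\dim Y+2$.

**(F2)** [22, 23] Let $\omega_{RY}$ result from sending one part of a bipartite state through a channel, and let $0\le\Lambda\le\mathbb 1$ act on $RY$. There is an entanglement-assisted code for one use of that channel with $K$ messages and average error at most
$$2(1-\operatorname{tr}\Lambda\omega_{RY})+4K\operatorname{tr}\Lambda(\omega_R\otimes\omega_Y).$$
If $R$ is the classical label of an ensemble of inputs, no assistance is needed.

**(F3)** [24, Eq. (38)] Let $\mathcal T$ be a completely positive, trace non-increasing map with $\kappa$ Kraus operators and input dimension at least $K$. Let $\pi$ be its maximally mixed input. There are a $K$-dimensional code and a decoder whose unnormalized entanglement fidelity under $\mathcal T$ is at least
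$$\operatorname{tr}\mathcal T(\pi)-\sqrt{K\kappa\operatorname{tr}[\mathcal T(\pi)^2]}.$$

## 3 Storage capacities for the noise-free channel

We first isolate the effect of shuffling and loss.

**Theorem 1.** *If $\mathcal N$ is the identity channel on a qubit, then*
$$C=(1-q)\Bigl(1-\frac1{2\beta}\Bigr)^+,\qquad Q=(1-2q)^+\Bigl(1-\frac1{2\beta}\Bigr)^+ .$$

The classical code explains the formula. Each message is assigned a random mixed state of rank about $\sqrt M$, and all $M$ molecules are prepared in that state. Given the message, a molecule has entropy about $\frac12\log M$. Averaged over messages, it turns out to contribute nearly $L$ to the entropy of the pool. The difference is $L(1-1/(2\beta))$ per surviving molecule.

The formula for $Q$ and the lower bound on $C$ are special cases of Theorem 2 below. The upper bound on $C$ follows by counting.

### 3.1 Converse

Let $d=2^L$ and condition on $N=m\ge1$. The output commutes with all permutations. By Schur–Weyl duality, it can be reconstructed from its part on $\bigoplus_\lambda\mathcal V_\lambda$. Here the $\mathcal V_\lambda$ are irreducible representations of the unitary group, indexed by at most $2^m$ partitions of $m$. The sum $\sum_\lambda(\dim\mathcal V_\lambda)^2$ is the dimension $\binom{d^2+m-1}{m}$ of the space of permutation-invariant operators. By Cauchy–Schwarz, the Holevo information is therefore at most

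$$\log\sum_\lambda\dim\mathcal V_\lambda\le\frac m2+\frac m2\log\bigl(e(1+d^2/m)\bigr)\le mL\Bigl(1-\frac1{2\beta}\Bigr)^++O(M).$$

The last step uses $m\log(M/m)\le M$. Averaging over $N$ and applying Fano's inequality gives the bound on $C$. ∎

## 4 The noisy shuffling-sampling channel

### 4.1 The capacities of the noisy channel

Define

$$\Phi=\max_\rho\Bigl[\min\Bigl\{I_c(\rho),\ \tfrac12\bigl(I(\rho)-1/\beta\bigr)\Bigr\}\Bigr]^+ .$$

This equals the maximum in (2).

**Theorem 2.** *For every $\mathcal N$, $\beta$ and $q$, we have $C\ge(1-q)\Phi$ and*
$$(1-2q)^+\,\Phi\ \le\ Q\ \le\ \tfrac12(1-2q)^+(I^\star-1/\beta)^+ . \tag{4}$$
*Moreover, $Q=(1-2q)^+\Phi$ in each of the following cases:*

1. *$\mathcal N$ is degradable;*
2. *$1/\beta\ge I_{\rm env}(\rho)$ for some maximizer $\rho$ of $I$.*

**Theorem 3.** *For every $\mathcal N$, $\beta$ and $q$,*
$$C_{\rm ea}=(1-q)(I^\star-1/\beta)^+ .$$

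Case 2 of Theorem 2 follows from (4), since evaluating $\Phi$ at that maximizer shows that the two bounds agree.

Consider a qubit Pauli channel whose error distribution has entropy $H$. By concavity and covariance, the maximally mixed state maximizes $I$. It has $I=2-H$, $I_c=1-H$ and $I_{\rm env}=H$. Hence

$$Q=(1-2q)^+\Bigl(1-\frac H2-\frac1{2\beta}\Bigr)^+\qquad\text{whenever }1/\beta\ge H .$$

The bit-flip channel is degradable, so its $I_c$ is concave and is maximized by the same state. This gives (3) for all $\beta$.

Case 1 also shows when order is worth nothing. Suppose that $\mathcal N$ is degradable, $q=0$, and $1/\beta\le I_{\rm env}(\rho)$ at a maximizer of $I_c$. Then $Q=\max I_c$, which is the quantum capacity of $\mathcal N$ without shuffling.

### 4.2 Achievability

For a space $\mathcal H$, let $\sigma_m$ be the maximally mixed state on the symmetric subspace $\mathrm{Sym}^m(\mathcal H)$. It equals the Haar average of $\psi^{\otimes m}$ over pure states $\psi$ on $\mathcal H$. In particular, its marginal on $j$ factors is $\sigma_j$.

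The next lemma, proved in Appendix A, gives a symmetric input whose output has nearly the entropy of independent molecules.

**Lemma 1.** *Let $0<\mu<\min\{I_c(\rho),\frac12(I(\rho)-1/\beta)\}$ and $b=2^{LS_B}$. For all large $M$, there are a register $X'$ with $\log\dim X'=O(L)$ and a subspace $\mathcal H\subseteq X\otimes X'$ of dimension $h=\lceil M2^{L\mu}\rceil$ such that the following holds. Apply $V^{\otimes L}$ to each molecule of $\sigma_m$, where $m\le M$. Then:*

1. *There are projectors on $Y$ and on $ZX'$, of ranks at most $b\,2^{o(L)}$ and $b\,2^{-L\mu+o(L)}$ respectively, that any one molecule passes with probability $1-o(1)$.*
2. *$S(Y^m)\ge m(\log b-o(L))$.*

Assume $\Phi>0$. Fix $0<\mu<\Phi$, a state $\rho$ attaining $\Phi$, and a small $\delta>0$. The encoder prepares a state on $\mathrm{Sym}^M(\mathcal H)$ and discards the registers $X'$. The shuffle does not change the result.

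Put $m=\lceil(1-q)M-M^{2/3}\rceil$. With probability tending to one $N\ge m$, and the decoder keeps only $Y^m$. Let $\omega$ be the state of $Y^m$ when the input is $\sigma_M$.

**Projectors for the pool.** Let $\epsilon=o(1)$ be a positive upper bound on the failure probabilities in part 1 of the lemma. Let $\Pi_Y$ project onto the event that at most $\sqrt\epsilon\,m$ of the $m$ tests on $Y_1,\dots,Y_m$ fail. Define $\Pi_Z$ on $(ZX')^m$ in the same way. By Markov's inequality, each has probability at least $1-\sqrt\epsilon$. Counting failure patterns gives

$$\operatorname{rank}\Pi_Y\le b^m2^{o(ML)},\qquad\operatorname{rank}\Pi_Z\le b^m2^{-mL\mu+o(ML)}. \tag{5}$$

Split the eigenvalues of $\omega$ into three classes:

- those exceeding $b^{-m}2^{\delta ML}$, with total weight $\gamma$;
- the others among the $\operatorname{rank}\Pi_Y$ largest;
- the rest, whose total weight is at most $\sqrt\epsilon$.

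Bounding the entropy within each class by the logarithm of its size gives $S(\omega)\le m\log b-\gamma\delta ML+o(ML)$. Part 2 of the lemma then forces $\gamma\to0$. So the spectral projector $P$ onto the last two classes satisfies

$$\operatorname{tr}P\omega\to1,\qquad P\omega P\le b^{-m}2^{\delta ML}\,\mathbb 1 . \tag{6}$$

**Quantum codes.** The channel from $\mathrm{Sym}^M(\mathcal H)$ to $Y^m$ has environment $(ZX')^m\otimes\mathrm{Sym}^{M-m}(\mathcal H)$. The second factor has dimension

$$\binom{h+M-m-1}{M-m}\le\Bigl(\frac{e(h+M)}{M-m}\Bigr)^{M-m}\le2^{(M-m)L\mu+O(M)} .$$

Let $\mathcal T$ be the map obtained by applying $P$ to the output and $\Pi_Z$ to the environment. By (5), it has $\kappa\le b^m2^{-(2m-M)L\mu+o(ML)}$ Kraus operators. Also $\operatorname{tr}\mathcal T(\sigma_M)\to1$ and $\mathcal T(\sigma_M)\le P\omega P$.

For $q<1/2$, take $\log K=\lfloor(2m-M)L\mu-2\delta ML\rfloor$. Then $K\le h^M/M!\le\dim\mathrm{Sym}^M(\mathcal H)$. By (6) and (F3), some code has fidelity tending to one under $\mathcal T$. On the true channel the decoder first measures $P$, and the omitted Kraus operators can only add to the fidelity. Letting $\delta\to0$ and $\mu\to\Phi$ gives $Q\ge(1-2q)^+\Phi$.

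**Classical codes.** Use the ensemble $\psi^{\otimes M}$ with $\psi$ Haar-distributed on $\mathcal H$. Its average output is $\omega$. Let $\Pi_\psi$ project onto the support of the $Y^m$ marginal of the vector $\Pi_Z(V^{\otimes L}|\psi\rangle)^{\otimes m}$. Its rank is at most $\operatorname{rank}\Pi_Z$. On average over $\psi$, the output for $\psi$ passes $\Pi_\psi$ with probability tending to one.

By gentle measurement, the same is true of $\Lambda_\psi=P\Pi_\psi P$. By (5) and (6),
$$\operatorname{tr}\Lambda_\psi\omega\le2^{-mL\mu+\delta ML+o(ML)} .$$
Now (F2) gives $C\ge(1-q)\Phi$.

**Entanglement-assisted codes.** Let $\rho$ maximize $I$, and let $R$ purify the input $\rho^{\otimes ML}$. The state $\omega_{RY^m}$ is a mixture of at most $M^m$ states, one for each assignment of outputs to inputs. Each is a product over letters, with entropy $mLS_E+(M-m)LS_A$. Let $\Pi$ project onto the span of their typical subspaces. Then $\operatorname{tr}\Pi\omega_{RY^m}\to1$ and
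$$\operatorname{rank}\Pi\le M^m2^{mLS_E+(M-m)LS_A+o(ML)} .$$

The marginals $\omega_R$ and $\omega_{Y^m}$ are i.i.d., with entropies $MLS_A$ and $mLS_B$. Let $P'$ be the tensor product of their typical projectors, and put $\Lambda=P'\Pi P'$. Then $\operatorname{tr}\Lambda\omega_{RY^m}\to1$ and
$$\operatorname{tr}\Lambda(\omega_R\otimes\omega_{Y^m})\le2^{-mL(I^\star-1/\beta)+o(ML)} .$$
By (F2), $C_{\rm ea}\ge(1-q)(I^\star-1/\beta)^+$.

### 4.3 Converse

We use a genie that gives the decoder a vanishing fraction of the molecules without noise. The following lemma, proved in Appendix C, bounds the value of each further molecule.

**Lemma 2.** *Let $n=\lceil M/L\rceil$. Consider any state on $RUX^{2n}$ that is invariant under permutations of the $2n$ molecules. Apply $V^{\otimes L}$ to $X_{n+1}$, obtaining $Y$ and $Z$. Then*
$$I(R;Y|UX^n)\le L(I^\star-1/\beta)^++o(L). \tag{7}$$
*If $\mathcal N$ is degradable, then also*
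$$I(R;Y|UX^n)-I(R;Z|UX^n)\le2L\Phi+o(L). \tag{8}$$
*The $o(L)$ terms depend only on $\mathcal N$ and $\beta$.*

From now on, molecules are numbered after the shuffle. Their joint state with any reference system is then permutation invariant. Note that $nL=o(ML)$.

**Entanglement-assisted codes.** Let $R$ consist of the uniform message and the decoder's share of the entanglement. These two are independent, so Fano's inequality gives
$$(1-o(1))\log K\le I(R;Y^N|N)+1 .$$
For $m>n$, data processing and the chain rule give

$$I(R;Y^m)\le I(R;X^n)+\sum_{j=n+1}^mI(R;Y_j|X^nY_{n+1}^{j-1}).$$

For $j\le M-n+1$, apply (7) to the molecules $X^nX_j^{j+n-1}$, with $U=Y_{n+1}^{j-1}$. The remaining terms total $O(nL)$. Thus
$$I(R;Y^m)\le mL(I^\star-1/\beta)^++o(ML),$$
and this is trivial for $m\le n$. Averaging over $N$ completes the proof of Theorem 3.

**Quantum codes.** Let $R$ be the reference half of the maximally entangled state. Since $N$ is concentrated, there is an $m=(1-q)M+o(M)$ for which the fidelity given $N=m$ tends to one. By (F1) and data processing,
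$$I(R;Y^m)\ge(2-o(1))\log K-2 .$$
Weak monotonicity gives $I(R;Y^m)+I(R;Z^mX_{m+1}^M)\le2\log K$. Therefore
$$I(R;Z^mX_{m+1}^M)\le o(\log K)+2 .$$

Let $u=M-m$ be the number of lost molecules. If $u\ge m$, symmetry gives $I(R;Y^m)\le I(R;X_{m+1}^M)$, and so $\log K=O(1)$.

Suppose $u<m$. In the first bound, replace $Y^u$ by $X^u$. In the second, discard $Z^u$ and exchange the first $u$ molecules with the last $u$. Subtracting gives

$$(2-o(1))\log K\le I(R;X^uY_{u+1}^{M-u})-I(R;X^uZ_{u+1}^{M-u})+4 . \tag{9}$$

If $u<n$, we replace $u$ by $n$. This affects at most $2n$ molecules, so it changes the right side by $O(nL)$. The difference in (9) telescopes to

$$\sum_{j=u+1}^{M-u}\bigl[I(R;Y_j|U_jX^n)-I(R;Z_j|U_jX^n)\bigr],\qquad U_j=X_{n+1}^u\,Y_{u+1}^{j-1}\,Z_{j+1}^{M-u}.$$

Lemma 2 applies to each term. The $2n$ molecules are $X^n$, $X_j$, and $n-1$ of the last $u$ molecules. There are at most $(1-2q)^+M+o(M)$ terms. Using (7) gives the upper bound in (4). For degradable $\mathcal N$, using (8) gives $Q\le(1-2q)^+\Phi$. This completes the proof of Theorem 2. ∎

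### 4.4 Intuition for Lemma 2

A classical decoder holding $n$ clean molecules can predict the next read by passing their empirical distribution through the channel. The prediction is accurate when $n$ exceeds $2^{LI^\star}$. Otherwise it falls short by at most about $LI^\star-\log n$ bits.

Entangled molecules have no empirical distribution, and measuring them would destroy the correlations we want to bound. We therefore make the prediction an operator. One such operator is built from the clean molecules and another from $n$ unseen molecules. We let them act on the two halves of a maximally entangled vector. They then commute, and a classical second-moment calculation compares them. The outcome is the following inequality, proved in Appendix B.

**Lemma 3.** *Let $R$ and $X$ be any systems, let $n\ge1$, and let $\omega$ be a state on $RX^{2n}$ that is invariant under permutations of the copies of $X$. Let $\mathcal F$ be a completely positive, trace non-increasing map from $X$ to a system $Y$ of dimension $d$. Put*
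$$J=\sum_{a,c}\mathcal F^\dagger(|a\rangle\langle c|)\otimes|a\rangle\langle c|,\qquad\theta=\operatorname{tr}\mathcal F(\omega_X),$$
*and assume $\theta>0$. Let $\tau$ be the state on $RX^nY$ obtained by applying $\mathcal F/\theta$ to $X_{n+1}$. Then*
$$I(R;Y|X^n)_\tau\le\log\Bigl(1+\frac{d\,\|J\|}{n}\Bigr)+2\log\frac1\theta+6 .$$

If the letters of a molecule look like $\rho$ on average, then $\mathcal N^{\otimes L}$ can be replaced by a map with $d\|J\|\approx2^{LI(\rho)}$. This gives (7). For (8), we also bound the same molecule's contribution by the coherent information at the same $\rho$.

## 5 Discussion

### 5.1 Classical channels

For a discrete memoryless channel $W$, $I^\star$ is the Shannon capacity $C(W)$ [10]. Theorem 3 then gives $C\le C_{\rm ea}=(1-q)(C(W)-1/\beta)^+$. The index-based scheme of [1], with an inner code for $W$, achieves this rate. So when each molecule is read at most once, indexing is optimal for every $W$ and every $\beta$, even against entanglement-assisted codes. This contains (1) and the shuffling-channel capacity in [4]. It also shows that the gains in Theorems 1 and 2 are unavailable to classically sequenced DNA.

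### 5.2 Storing data on short molecules

By Theorem 3, no positive rate is possible when $1/\beta\ge I^\star$. For degradable $\mathcal N$ with $\max I_c>0$, this threshold is sharp without assistance. Indeed, $I_c$ is then concave and vanishes on pure states, so it is nonnegative. Mixing a maximizer of $I$ with a small amount of a maximizer of $I_c$ shows that $\Phi>0$ whenever $1/\beta<I^\star$.

For these channels, therefore, $C>0$ if and only if $\beta>1/I^\star$. The same holds for $Q$ when $q<1/2$. The critical length is set by the entanglement-assisted capacity, although no entanglement is shared.

### 5.3 Outlook

Our codes are random, and we do not give efficient decoders or strong converses. We have not determined $Q$ for non-degradable noise outside case 2 of Theorem 2. For general quantum noise, our bounds on the unassisted classical capacity,
$$(1-q)\Phi\le C\le(1-q)(I^\star-1/\beta)^+,$$
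leave a gap.

The calculus of [13] suggests a reading of (2). There, a channel use supplies $I_c$ qubits and $I_{\rm env}$ zero-bits, and a qubit is equivalent to one ebit and two zero-bits. The bracket in (2) is the number of qubits left after paying $\log M$ zero-bits per molecule. It would be interesting to know whether a regularized form of this rule gives the quantum capacity for all noise channels.

## References

1. I. Shomorony and R. Heckel, "DNA-based storage: Models and fundamental limits," arXiv:2001.06311.
2. A. Lenz, P. H. Siegel, A. Wachter-Zeh and E. Yaakobi, "The noisy drawing channel: Reliable data storage in DNA sequences," *IEEE Trans. Inf. Theory*, 2023.
3. N. Weinberger and N. Merhav, "The DNA storage channel: Capacity and error probability bounds," arXiv:2109.12549.
4. J. Liu and N. Raviv, "The capacity of the noisy torn paper channel and the noisy shuffling channel," arXiv:2610.19300.
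5. A. Diebra, D. González-Lociga, M. Hillery, J. Calsamiglia and E. Bagan, "Quantum-enhanced zero-error communication and storage under positional uncertainty," arXiv:2605.28945.
6. J. von Korff and J. Kempe, "Quantum advantage in transmitting a permutation," *Phys. Rev. Lett.*, 2004.
7. H. Pollatsek and M. B. Ruskai, "Permutationally invariant codes for quantum error correction," *Linear Algebra Appl.*, 2004.
8. D. Elimelech, V. V. Albert and A. Barg, "Theory of approximate quantum error correction and the error-set model," arXiv:2607.22995.
9. S. Bhalerao and F. Leditzky, "Improving quantum communication rates with permutation-invariant codes," arXiv:2508.09978.
10. C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, "Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem," *IEEE Trans. Inf. Theory*, 2002.
11. I. Devetak and P. W. Shor, "The capacity of a quantum channel for simultaneous transmission of classical and quantum information," *Commun. Math. Phys.*, 2005.
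12. P. Hayden and A. Winter, "Weak decoupling duality and quantum identification," *IEEE Trans. Inf. Theory*, 2012.
13. P. Hayden and G. Penington, "Approximate quantum error correction revisited: Introducing the alpha-bit," arXiv:1706.09434.
14. S. Singh, "The entanglement-assisted transmission capacity is a strong converse bound for identification," arXiv:2608.11000.
15. G. Smith, J. A. Smolin and A. Winter, "The quantum capacity with symmetric side channels," *IEEE Trans. Inf. Theory*, 2008.
16. C. H. Bennett, I. Devetak, A. W. Harrow, P. W. Shor and A. Winter, "The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels," *IEEE Trans. Inf. Theory*, 2014.
17. R. König and R. Renner, "A de Finetti representation for finite symmetric quantum states," *J. Math. Phys.*, 2005.
18. S. Ishizaka and T. Hiroshima, "Asymptotic teleportation scheme as a universal programmable quantum processor," *Phys. Rev. Lett.*, 2008.
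19. A. Anshu, V. K. Devabathini and R. Jain, "Quantum communication using coherent rejection sampling," *Phys. Rev. Lett.*, 2017.
20. M. M. Wilde, *Quantum Information Theory*, 2nd ed., Cambridge University Press, 2017.
21. A. Winter, "Tight uniform continuity bounds for quantum entropies," *Commun. Math. Phys.*, 2016.
22. M. Hayashi and H. Nagaoka, "General formulas for capacity of classical-quantum channels," *IEEE Trans. Inf. Theory*, 2003.
23. A. Anshu, R. Jain and N. A. Warsi, "Building blocks for communication over noisy quantum networks," *IEEE Trans. Inf. Theory*, 2019.
24. R. Klesse, "Approximate quantum error correction, random codes, and quantum channel capacity," arXiv:quant-ph/0701102.

## A Proof of Lemma 1

### A.1 Choice of the subspace

In an eigenbasis of $\rho$, let $X_0\subseteq X$ be the span of the most likely type class of $\rho^{\otimes L}$. Its dimension is $2^{LS_A+o(L)}$, and its maximally mixed state is at most $(L+1)^{\dim A}\rho^{\otimes L}$.

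Let $P_B$ project onto the eigenvalues of $\mathcal N(\rho)^{\otimes L}$ in the range $2^{-LS_B\pm L^{2/3}}$. Define $P_E$ in the same way for $\mathcal N^c(\rho)^{\otimes L}$. By Hoeffding's inequality, each fails with probability $2^{-\Omega(L^{1/3})}$ on the input $\rho^{\otimes L}$. So each fails with probability $o(1)$ on the maximally mixed state of $X_0$.

Let $\dim X'=\lceil2^{L(I_c(\rho)-\mu)}\rceil$ and $\mathcal H_0=X_0\otimes X'$. Then $h_0=\dim\mathcal H_0=2^{L(I(\rho)-\mu)+o(L)}$. This exceeds $h$ for large $M$, because $\mu+1/\beta<I(\rho)-\mu$. The projectors $P_B$ and $P_E\otimes\mathbb 1_{X'}$ have the ranks required in part 1.

Put $W=(P_B\otimes P_E)V^{\otimes L}\otimes\mathbb 1_{X'}$. For a subspace $\mathcal H\subseteq\mathcal H_0$ with maximally mixed state $\pi$, define

$$\theta=\operatorname{tr}W\pi W^\dagger,\qquad x=\operatorname{tr}\bigl[(\operatorname{tr}_{ZX'}W\pi W^\dagger)^2\bigr],\qquad y=\operatorname{tr}\bigl[(\operatorname{tr}_YW\pi W^\dagger)^2\bigr].$$

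Denote their values for $\mathcal H_0$ by $\theta_0,x_0,y_0$. By the eigenvalue ranges above, these values satisfy

$$\theta=1-o(1),\qquad x\le2^{o(L)}/b,\qquad y\le2^{L\mu+o(L)}/b. \tag{10}$$

Now let $\mathcal H$ be a Haar-random subspace of dimension $h$, and let $F$ denote the swap of two copies of a system. By invariance, $\mathbb E[\pi\otimes\pi]=c_1\mathbb 1+c_2F$. Taking traces against $\mathbb 1$ and $F$ gives

$$c_1=\frac{hh_0-1}{hh_0(h_0^2-1)}\le\frac1{h_0^2},\qquad c_2=\frac{h_0-h}{hh_0(h_0^2-1)}\le\frac1{hh_0^2}.$$

Since $W^{\otimes2}F=F_YF_{ZX'}W^{\otimes2}$, we obtain $\mathbb Ex\le x_0+y_0/h$ and $\mathbb Ey\le y_0+x_0/h$. Also $\mathbb E\theta=\theta_0$. By Markov's inequality, there is an $\mathcal H$ for which each of $1-\theta$, $x$ and $y$ is at most four times its mean. We fix this $\mathcal H$. It satisfies (10), which proves part 1.

### A.2 The output entropy

By the chain rule and data processing, it suffices to show that
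$$S(Y_{j+1}|\mathcal H^{\otimes j})\ge\log b-o(L)\qquad\text{for }0\le j<M,$$
where the first $j$ factors of $\sigma_{j+1}$ are left untouched.

Let $\mathcal F(\cdot)=\operatorname{tr}_{ZX'}W(\cdot)W^\dagger$, restricted to $\mathcal H$. Let $\tau$ be obtained by applying $\mathcal F/\theta$ to the last factor of $\sigma_{j+1}$. By gentle measurement and (F1), it suffices to prove the bound for $\tau$.

Decomposing the symmetric group into cosets gives

$$\sigma_{j+1}=\frac1{h+j}\Bigl(\mathbb 1+\sum_{i=1}^jF_{i,j+1}\Bigr)(\sigma_j\otimes\mathbb 1).$$

Hence $\tau=\Theta(\sigma_j\otimes\mathbb 1)/\theta$, where

$$\Theta=\frac1{h+j}\Bigl(\mathbb 1\otimes\mathcal F(\mathbb 1)+\sum_{i=1}^j\Theta_i\Bigr),\qquad\Theta_i=(\mathrm{id}\otimes\mathcal F)(F_{i,j+1}).$$

The operator $\Theta$ is Hermitian. It commutes with $\sigma_j\otimes\mathbb 1$ and is nonnegative on its support. Jensen's inequality therefore gives

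$$-S(Y|\mathcal H^{\otimes j})_\tau\le D(\tau\|\sigma_j\otimes\mathbb 1)\le\log\frac{\operatorname{tr}[(\sigma_j\otimes\mathbb 1)\Theta^2]}{\theta^2}. \tag{11}$$

We have $\operatorname{tr}[\mathcal F^{\otimes2}(\mathbb 1)F_Y]=h^2x$ and $\operatorname{tr}[\mathcal F^{\otimes2}(F)F_Y]=h^2y$. It follows that
$$\operatorname{tr}[\mathcal F(\mathbb 1)^2]=h^2x,\qquad\operatorname{tr}[(\sigma_j\otimes\mathbb 1)\Theta_i^2]=hy .$$
For $i\ne i'$,
$$\operatorname{tr}[(\sigma_j\otimes\mathbb 1)\Theta_i\Theta_{i'}]=\mathbb E_\psi\operatorname{tr}[\mathcal F(\psi)^2]=\frac{h^2(x+y)}{h(h+1)}\le x+y .$$

Using $(O+O')^2\le2O^2+2O'^2$ for Hermitian operators, we get

$$\operatorname{tr}[(\sigma_j\otimes\mathbb 1)\Theta^2]\le\frac{2\,[h^2x+jhy+j^2(x+y)]}{(h+j)^2}\le2x+\frac{2j}{h}\,y .$$

Since $j/h\le2^{-L\mu}$, this is at most $2^{o(L)}/b$ by (10). Substituting in (11) proves part 2. ∎

## B Proof of Lemma 3

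Let $O_{ac}=\mathcal F^\dagger(|a\rangle\langle c|)$, and write $O_{ac}^{(j)}$ for this operator acting on $X_j$. Let $\bar Y$ be a copy of $Y$, and let $\Gamma=\sum_{a,c}|aa\rangle\langle cc|$ on $Y\bar Y$. Define a positive functional by $\langle O\rangle=\operatorname{tr}[(\omega\otimes\Gamma)O]$. Set

$$G=\frac1{n\theta}\sum_{j>n}\sum_{a,c}O_{ac}^{(j)}\otimes|a\rangle\langle c|_{\bar Y},\qquad\hat G=\frac1{n\theta}\sum_{j\le n}\sum_{a,c}O_{ac}^{(j)}\otimes|c\rangle\langle a|_Y .$$

Then $G\ge0$ because $J\ge0$, and $\hat G$ is Hermitian. The two operators act on disjoint systems, so they commute. Permutation invariance gives

$$\tau=\operatorname{tr}_{X_{n+1}^{2n}\bar Y}\bigl[(\omega\otimes\Gamma)G\bigr],\qquad\langle G\rangle=1,\qquad\langle\mathbb 1\rangle=d. \tag{12}$$

**Step 1: the two operators are close.** Let $\Delta_{ac}=\frac1n\bigl(\sum_{j>n}O_{ac}^{(j)}-\sum_{j\le n}O_{ac}^{(j)}\bigr)$. Both $|a\rangle\langle c|_{\bar Y}$ and $|c\rangle\langle a|_Y$ send $\sum_k|kk\rangle$ to $|c\rangle_Y|a\rangle_{\bar Y}$. Hence
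$$\langle(G-\hat G)^2\rangle=\theta^{-2}\sum_{a,c}\operatorname{tr}[\omega\Delta_{ac}^\dagger\Delta_{ac}].$$
By permutation invariance and then Cauchy–Schwarz,

$$\operatorname{tr}[\omega\Delta_{ac}^\dagger\Delta_{ac}]=\frac2n\Bigl(\operatorname{tr}[\omega_XO_{ac}^\dagger O_{ac}]-\operatorname{tr}[\omega_{X_1X_2}(O_{ac}^\dagger\otimes O_{ac})]\Bigr)\le\frac4n\operatorname{tr}[\omega_XO_{ac}^\dagger O_{ac}].$$

Moreover, $\sum_{a,c}O_{ac}^\dagger O_{ac}=\operatorname{tr}_YJ^2\le\|J\|\,\mathcal F^\dagger(\mathbb 1)$. Therefore

$$\langle(G-\hat G)^2\rangle\le\frac{s^2}d,\qquad\text{where }s=2\sqrt{\frac{d\|J\|}{n\theta}} . \tag{13}$$

**Step 2: a lower bound on $S(Y|RX^n)$.** Write the spectral decomposition $G=\sum_gg\,P_g$, and put $\tau_g=\operatorname{tr}_{X_{n+1}^{2n}\bar Y}[(\omega\otimes\Gamma)P_g]\ge0$. Then $\sum_g\tau_g=\omega_{RX^n}\otimes\mathbb 1_Y$, and $\sum_gg\,\tau_g=\tau$ by (12). Relative entropy is jointly convex and homogeneous, so

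$$-S(Y|RX^n)_\tau\le D(\tau\|\omega_{RX^n}\otimes\mathbb 1)\le\sum_gD(g\tau_g\|\tau_g)=\langle G\log G\rangle. \tag{14}$$

**Step 3: an upper bound on $S(Y|X^n)$.** Let $\Lambda=|\hat G|+(s/d)\mathbb 1$, a positive definite operator on $X^nY$. Apply the Gibbs variational inequality to $\log(\tau_{X^n}\otimes\mathbb 1)+\log\Lambda$, and then the Golden–Thompson inequality. This gives

$$S(Y|X^n)_\tau\le-\operatorname{tr}[\tau\log\Lambda]+\log\operatorname{tr}[(\tau_{X^n}\otimes\mathbb 1)\Lambda].$$

The case of singular $\tau_{X^n}$ follows by continuity. Since $\mathcal F$ is trace non-increasing, $\tau_{X^n}\le\omega_{X^n}/\theta$. Together with (12), this yields

$$S(Y|X^n)_\tau\le-\langle G\log\Lambda\rangle+\log\langle\Lambda\rangle+\log(1/\theta). \tag{15}$$

**Step 4: combining the bounds.** Add (14) and (15). The operators $G$ and $\Lambda$ commute and $\langle G\rangle=1$, so Jensen's inequality gives

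$$I(R;Y|X^n)_\tau\le\log\bigl(\langle G^2\Lambda^{-1}\rangle\langle\Lambda\rangle\bigr)+\log(1/\theta).$$

By (13) and Cauchy–Schwarz, $\langle|\hat G|\rangle\le1+s$. Thus $\langle\Lambda\rangle\le1+2s$, and

$$\langle G^2\Lambda^{-1}\rangle\le2\langle|\hat G|\rangle+\frac{2d}s\langle(G-\hat G)^2\rangle\le2+4s .$$

The product is at most $2(1+2s)^2\le34\bigl(1+d\|J\|/(n\theta)\bigr)$. Since $\theta\le1$ and $\log34<6$, the lemma follows. ∎

## C Proof of Lemma 2

Write $\tilde U=UX^n$. All estimates below are uniform in the state and in the systems $R$ and $U$.

### C.1 Measuring a few letters

Let $k=\lceil\sqrt L\rceil$ and $\ell=L-k$. Fix a finite measurement $\{E_z\}$ on $A$ whose elements span the Hermitian operators. Apply it to a uniformly random set of $k$ letters of $X_{n+1}$. Let $T$ record the set and the outcomes, and put $p_t=\Pr(T=t)$. The variable $T$ takes $2^{O(k\log L)}$ values, so $H(T)=o(L)$.

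Let $\tilde Y$ and $\tilde Z$ be the output and environment of the $\ell$ unmeasured letters. For each fixed set, dropping its $k$ letters and conditioning on its $k$ outcomes changes a conditional mutual information by $O(k)$. Hence

$$I(R;Y|\tilde U)=\sum_tp_t\,I(R;\tilde Y|\tilde U,T=t)+o(L), \tag{16}$$

and the same holds with $Z$ and $\tilde Z$ in place of $Y$ and $\tilde Y$.

Given $T=t$, let $\rho_t$ be the average of the one-letter marginals of the unmeasured letters. For an observable $O$ on $A$, let $\bar O$ be its average over these letters. Let $v_t$ be the largest variance of $\bar O$ given $T=t$, over all $\|O\|\le1$. We claim that

$$\mathbb E\,v_T=O(1/k). \tag{17}$$

Fix $O=\sum_zf(z)E_z$, and imagine measuring all $L$ letters, with outcomes $z_1,\dots,z_L$. Given $T$, the covariance of $O$ on two distinct unmeasured letters $i,j$ equals that of $f(z_i)$ and $f(z_j)$. So the conditional variance of $\bar O$ is within $O(1/\ell)$ of that of $\bar f$, the average of $f(z_i)$ over the unmeasured letters.

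The average $\hat f$ over the measured letters is a function of $T$. The measured set is a random sample, so
$$\mathbb E\operatorname{Var}(\bar f|T)\le\mathbb E(\bar f-\hat f)^2=O(1/k).$$
The standard deviation of $\bar O$ is a seminorm in $O$, so summing over a basis of observables proves (17).

Call $t$ *good* if $v_t\le k^{-1/2}$. By (17), the other values have total probability $o(1)$. They contribute $o(L)$ to (16) and to its analogue for $Z$.

### C.2 Proof of (7)

Fix $\delta\in(0,1/2)$ and a good $t$. Let $S_A,S_B,S_E$ now refer to $\rho_t$. Put $\xi=(1-\delta)\rho_t+\delta\mathbb 1/\dim A$, so that $D(\rho_t\|\xi)\le-\log(1-\delta)\le2\delta$.

Consider the observables $-\log\xi$, $-\log\mathcal N(\xi)$ and $-\log\mathcal N^c(\xi)$, averaged over the $\ell$ inputs, outputs and environments respectively. Their norms are bounded in terms of $\delta$ and $\mathcal N$. By data processing, their means exceed $S_A,S_B,S_E$ by amounts in $[0,2\delta]$. Their variances are $o(1)$ because $t$ is good. For the last two, this uses the fact that covariances between distinct letters are unchanged when an observable is pulled back to $A$ by $\mathcal N^\dagger$ or $(\mathcal N^c)^\dagger$.

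Let $P_A$ project onto the eigenvalues of $\xi^{\otimes\ell}$ in the range $2^{-\ell(S_A\pm3\delta)}$. Define $P_B$ and $P_E$ in the same way from $\mathcal N(\xi)^{\otimes\ell}$ and $\mathcal N^c(\xi)^{\otimes\ell}$. By Chebyshev's inequality, each has probability $1-o(1)$ given $T=t$. Put
$$W=(P_B\otimes P_E)V^{\otimes\ell}P_A .$$

Let $\mathcal F$ be the map that selects the outcome $T=t$, applies $W$ to the unmeasured letters, and traces out $\tilde Z$. Its output space is the range of $P_B$, so $d\le2^{\ell(S_B+3\delta)}$. Its success probability is $\theta=p_t(1-o(1))$.

The operator $J$ for $\mathcal F$ is the tensor product of a measurement element of norm at most one and the corresponding operator for $\operatorname{tr}_{\tilde Z}W(\cdot)W^\dagger$. The latter has the same nonzero eigenvalues as the Gram matrix of the Kraus operators, which is $\operatorname{tr}_{\tilde Y}WW^\dagger$. Since $P_A\le2^{\ell(S_A+3\delta)}\xi^{\otimes\ell}$,

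$$\|J\|\le\bigl\|P_E\,(\mathcal N^c)^{\otimes\ell}(P_A)\,P_E\bigr\|\le2^{\ell(S_A-S_E+6\delta)} .$$

Thus $d\|J\|\le2^{L(I(\rho_t)+9\delta)}$.

Apply Lemma 3 with reference system $RU$. By gentle measurement, its state $\tau$ is within $o(1)$ of the true state of $RUX^n\tilde Y$ given $T=t$. We also have $I(R;\tilde Y|UX^n)\le I(RU;\tilde Y|X^n)$ and $\log n=L/\beta-o(L)$. Using (F1), we conclude that

$$I(R;\tilde Y|\tilde U,T=t)\le L\bigl(I(\rho_t)-1/\beta\bigr)^++9\delta L+2\log\frac1{p_t}+o(L). \tag{18}$$

Substitute this in (16). The logarithmic terms average to at most $2H(T)=o(L)$. Since $\delta$ is arbitrary, (7) follows.

### C.3 Proof of (8)

Let $\mathcal N$ be degradable, and condition on $T=t$. Apply an isometric extension of the degrading channel to each letter of $\tilde Y$. This splits $\tilde Y$ into $Z'Y'$, where $Z'$ has the same joint state with any reference system as $\tilde Z$ does. Therefore

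$$\begin{aligned}I(R;\tilde Y|\tilde U)-I(R;\tilde Z|\tilde U)&=I(R;Y'|\tilde UZ')\\&=S(Y'|\tilde UZ')-S(Y'|R\tilde UZ')\\&\le S(Y'|Z')+S(Y'|\tilde Z).\end{aligned}$$

The last step uses strong subadditivity and weak monotonicity.

Let $R'$ purify the $\ell$ input letters. Then
$$S(Y'\tilde Z)=S(R'Z')=S(R'\tilde Z)=S(Y'Z'),$$
so the two terms in the upper bound are equal. Conditional entropy is subadditive over letters and concave, so $S(Y'|Z')\le\ell I_c(\rho_t)$. The difference of mutual informations is thus at most $2LI_c(\rho_t)+o(L)$.

For good $t$, the same difference is also at most the right side of (18), because $I(R;\tilde Z|\tilde U,T=t)\ge0$. Both bounds involve the same state $\rho_t$, and

$$\min\bigl\{2I_c(\rho_t),\ (I(\rho_t)-1/\beta)^+\bigr\}\le2\Phi .$$

Averaging over $t$ as in (16) and letting $\delta\to0$ proves (8). ∎
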